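# Randomness Saves Queries in Submodular Knapsack with Budget Below Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under a knapsack constraint with minimum cost 1, maximum cost $r$ and budget $b$. Cheng and Tang state that, when $\lfloor b/r\rfloor=1$, deterministic combinatorial algorithms need quadratically many value queries to beat the ratio $1/2$. Their hard instance has $2<b<3$, but its objective is not submodular. We first show that for these budgets and cost ratios the quadratic barrier is at $0.704780\ldots$, for both deterministic and randomized algorithms. Our main result is a second barrier, just below this one, that affects only deterministic algorithms. For every ratio in an explicit open interval, of width about $10^{-11}$, deterministic algorithms need $\Omega(n^{3/2})$ queries, while a randomized algorithm needs only $O(n\log^2 n)$. On the same interval, $O(n^{2-\delta})$ deterministic queries suffice for a constant $\delta>0$, with unrestricted computation between queries. The deterministic query exponent therefore lies strictly between one and two, although every feasible set has at most two elements.

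**Keywords:** submodular maximization; knapsack constraint; cost ratio; query complexity; derandomization

## 1 Introduction

Choosing a useful subset of data with limited resources is often modeled as monotone submodular maximization under a knapsack constraint (SMK). An instance has a ground set $V$ of size $n$, positive additive costs $c$, a budget $b$, and a non-negative monotone submodular objective $f$. The task is to maximize $f(S)$ subject to $c(S)\le b$. Costs are known and scaled to have minimum 1, so the maximum cost $r$ is the *cost ratio*. An algorithm may query $f$ on any set, feasible or not, and we count only these queries.

Sviridenko [13] obtains the ratio $1-1/e$ with $O(n^5)$ queries. Feldman et al. [5] reduce this to $O(n^4)$, and Jiang et al. [9] to $O(n^2)$. For fixed $\varepsilon>0$, Ene and Nguyen [4] obtain $1-1/e-\varepsilon$ with nearly linearly many queries, and Li et al. [10] obtain $1/2-\varepsilon$ deterministically in linear time. Small budgets allow better ratios. For unit costs and a fixed budget, Nemhauser and Wolsey [11] show that enumerating $q$ elements and continuing greedily gives the best ratio possible with $O(n^{q+1})$ queries.

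The closest known separation is due to Jiang et al. [9]. With unit costs and budget $\lfloor n^{2/3}\rfloor$, the exact ratio $1-1/e$ requires $\Omega(n^{4/3})$ deterministic queries but only $O(n\log n)$ randomized queries. That separation disappears under any fixed loss in the ratio, since $O(n/\varepsilon)$ deterministic queries give $1-1/e-\varepsilon$ for unit costs [10].

Cheng and Tang [3] propose classifying instances by $(r,b)$, and they state a $(5/9-\varepsilon)$ guarantee in several regions with $\lfloor b/r\rfloor\ge2$. For $\lfloor b/r\rfloor=1$, their Theorem 2.1 asserts a deterministic quadratic barrier at $1/2$. Its proof takes $2<b<3$ and hides a heavy element $h^\star$ and a light element $\ell^\star$. Sets containing both have value 2, and all other nonempty sets have value 1. This function is not submodular: for a third element $x$, adding $\ell^\star$ to $\{x\}$ gains 0, while adding it to $\{x,h^\star\}$ gains 1.

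Their setting thus leaves a question open: *For $2<b<3$ and $\lfloor b/r\rfloor=1$, where is the true barrier, and does determinism matter?* The answer involves three constants,

$$\alpha_0=\frac{1605952}{2278657}\quad<\quad\beta=\frac{515221}{731038}\quad<\quad\alpha_1=\frac{57814322}{82031702}.$$

All three begin $0.704780$. We have $\beta-\alpha_0=21/(731038\cdot2278657)\approx1.3\cdot10^{-11}$ and $\alpha_1-\beta<2\cdot10^{-7}$.

**Contributions.** For every $(r,b)$ with $2<b<3$ and $\lfloor b/r\rfloor=1$, we prove the following query bounds for a fixed target ratio $\alpha$. Here $\delta=10^{-6}$.

| Ratio | Randomized | Deterministic |
|---|---|---|
| $\alpha_0<\alpha<\beta$ | $O(n\log^2n)$ | $\Omega(n^{3/2})$ and $O(n^{2-\delta})$ |
| $\alpha>\alpha_1$ | $\Omega(n^2)$ | $\Omega(n^2)$ |

The main contribution is the $\Omega(n^{3/2})$ bound. Compared with the separation in [9], ours has a larger exponent, uses a constant budget, and holds throughout an interval of ratios. To our knowledge, it is the first polynomial separation between deterministic and randomized query complexity for SMK that holds on such an interval. The interval is very narrow, but it does not depend on $n$. Hence nearly linear algorithms for SMK cannot in general be derandomized at an arbitrarily small loss in ratio and a polylogarithmic overhead.

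We build on several known ideas. Hiding an optimum in a function of element counts comes from Nemhauser and Wolsey [11]; see also Vondrák [14]. Our randomized algorithm samples from multiplicative weights [6], as Grigoriadis and Khachiyan [7] do in their separation for matrix games. Fractional deterministic exponents are also known for kings in tournaments [12] and for imprecise comparisons [1]. The new ingredient is a correction to the count function that depends on the order of the queries and preserves submodularity on all sets.

## 2 Theoretical Results

We write $X+e$ for $X\cup\{e\}$, $f(e\mid X)$ for $f(X+e)-f(X)$, and $OPT$ for an optimal set. A function $W$ is supermodular if, for all $X$ and distinct $e,e'\notin X$,

$$W(X)+W(X+e+e')\ge W(X+e)+W(X+e').\tag{1}$$

Throughout, $b<3$ and all singletons are feasible. Call an element *light* if its cost is at most $b/2$, and *heavy* otherwise. Denote the two classes by $L$ and $H$. Every light pair is feasible, while no heavy pair and no triple is feasible. A set has *type* $(i,j)$ if it contains $i$ heavy and $j$ light elements.

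### 2.1 Hardness Results

**Theorem 2.1.** *Fix $(r,b)$ with $2<b<3$ and $\lfloor b/r\rfloor=1$. On instances with these parameters:*

1. *Every deterministic algorithm with ratio greater than $\alpha_0$ makes $\Omega(n^{3/2})$ queries in the worst case.*
2. *For fixed $\alpha>\alpha_1$, every randomized algorithm with expected ratio $\alpha$ makes $\Omega(n^2)$ queries in the worst case.*

Take $m=\lfloor(n-1)/2\rfloor\ge12$ light elements of cost 1 and $m$ heavy elements of cost $\min\{r,b-1\}$. The remaining one or two elements have cost $r$ and do not affect $f$. We omit them from $H$ and from all queries. Every heavy–light pair is feasible.

**Lemma 2.2.** *Let $W:2^{H\cup L}\to\mathbb R_{\ge0}$ be supermodular and vanish on sets with at least nine heavy elements. Suppose that $h^\star\in H$ and $\ell^\star\in L$ satisfy*

$$W(X)\ge W(X+h^\star)+W(X+\ell^\star)\quad\text{whenever }h^\star,\ell^\star\notin X.\tag{2}$$

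*Set $f(X)=W(\emptyset)$ if $\{h^\star,\ell^\star\}\subseteq X$, and $f(X)=W(\emptyset)-W(X)$ otherwise. Then $f$ is non-negative, monotone and submodular.*

*Proof.* For $e\notin X$ and $Y=(H\cup L)\setminus\{e\}$, supermodularity gives $W(X)-W(X+e)\ge W(Y)-W(Y+e)=0$. Thus $W$ is non-increasing, and so is $U=W(\emptyset)-f$.

It remains to check (1) for $U$. If $X+e+e'$ does not contain the hidden pair, the inequality is inherited from $W$. If $X+e$ or $X+e'$ contains the pair, it follows from monotonicity. Otherwise $\{e,e'\}=\{h^\star,\ell^\star\}$, and the inequality is (2). □

We build $W$ from the array $u$ in Table 1.

**Table 1: The array $u(i,j)$. Entries outside the table are zero.**

| $j\backslash i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|--:|--:|--:|--:|--:|--:|--:|--:|--:|
| 0 | 82031652 | 33596892 | 9379512 | 1960578 | 332190 | 46896 | 5693 | 652 | 56 |
| 1 | 48434760 | 24217380 | 7418934 | 1628388 | 285294 | 41253 | 5041 | 589 | 51 |
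| 2 | 24217380 | 14837868 | 5458356 | 1296198 | 238398 | 35610 | 4439 | 526 | 46 |
| 3 | 9379512 | 6031548 | 3497778 | 964008 | 191502 | 29967 | 3837 | 463 | 41 |
| 4 | 3347964 | 2442582 | 1537200 | 631818 | 144606 | 24324 | 3235 | 400 | 36 |
| 5 | 905382 | 703464 | 501546 | 299628 | 97710 | 18681 | 2633 | 337 | 31 |
| 6 | 201918 | 164142 | 126366 | 88590 | 50814 | 13038 | 2031 | 274 | 26 |
| 7 | 37776 | 31259 | 25293 | 19327 | 13361 | 7395 | 1429 | 211 | 21 |
| 8 | 6517 | 5452 | 4527 | 3602 | 2677 | 1752 | 827 | 148 | 16 |
| 9 | 1065 | 925 | 785 | 645 | 505 | 365 | 225 | 85 | 11 |
| 10 | 134 | 118 | 102 | 86 | 70 | 54 | 38 | 22 | 6 |
| 11 | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |

Define

$$\begin{aligned}
D_H(i,j)&=u(i-1,j)-2u(i,j)+u(i+1,j)&&(i\ge1),\\
D_L(i,j)&=u(i,j-1)-2u(i,j)+u(i,j+1)&&(j\ge1),\\
\sigma(i,j)&=u(i,j)-u(i+1,j)-u(i,j+1).
\end{aligned}$$

Subtracting adjacent entries gives the following facts, where $p..q$ denotes an integer range.

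- **(T1)** $D_H,D_L,\sigma\ge0$ everywhere, except that $\sigma(5,0)=-50$.
- **(T2)** $D_H\ge400$ on $(5..7,0)$ and $(4..6,1..5)$. Also $D_H(1,7)=551$ and $D_H(1,8)=140$.
- **(T3)** $D_L\ge400$ on $(1..4,6..9)$ and $(5,8..9)$. Also $D_L(6,1)=50$.
- **(T4)** $\sigma(i,j)+u(i+1,j+1)\ge400$ on $(0..5,0..8)$ and at $(6,0)$.
- **(T5)** $\sigma\ge400$ on $(4..5,1..5)$ and $(1..5,6..7)$.

The array violates (2) at the single type $(5,0)$. We repair this using lists $R(h)\subseteq L$, one for each $h\in H$, with $R(h^\star)=L$.

Write $X=T\cup S$ with $T\subseteq H$ and $S\subseteq L$. Call $X$ *heavy-led* if $S\subseteq R(h)$ for some $h\in T$. Call it *light-led* if some $\ell\in S$ lies outside $\bigcup_{h\in T}R(h)$. No set is both. For $X$ of type $(i,j)$, define $W(X)$ as $u(i,j)$ with these corrections:

- **(C1)** If $i=5$, $1\le j\le5$, and $X$ is light-led, subtract $10(6-j)$.
- **(C2)** If $1\le i\le5$, $j\in\{7,8\}$, and $X$ is not heavy-led, add $10(j-6)(6-i)$.
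- **(C3)** If $(i,j)=(6,0)$, $h^\star\in T$, and $\ell^\star\in R(h)$ for some $h\in T\setminus\{h^\star\}$, subtract 50.

**Lemma 2.3.** *For every such family of lists, $W$ satisfies the hypotheses of Lemma 2.2.*

*Proof.* Non-negativity and the vanishing condition are immediate. Each correction has magnitude at most 100, so an inequality with slack at least 400 in $u$ survives. Inequalities involving no corrected type follow from (T1).

We will use that a product of non-negative, non-increasing supermodular functions $p,q$ is supermodular. Indeed, its decrease on adding $e$ is

$$[p(X)-p(X+e)]\,q(X)+p(X+e)\,[q(X)-q(X+e)],$$

which is non-increasing in $X$. In particular, for any set $Z$, the function

$$\psi_Z(Y)=\max\{6-|Y|,0\}\cdot\mathbf 1[Y\cap Z=\emptyset]$$

is supermodular.

*(Case 1): inequality (1) for two heavy elements.* Fix $S$ and let $j=|S|$. By (T2), only $j\in\{7,8\}$ needs attention. Put $Z=\{h:S\subseteq R(h)\}$. Then

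$$W(T\cup S)=\big(u(|T|,j)-60(j-6)\mathbf 1[T=\emptyset]\big)+10(j-6)\psi_Z(T).$$

The first term is convex in $|T|$, since $D_H(1,7)\ge60$ and $D_H(1,8)\ge120$. Both terms are therefore supermodular in $T$.

*(Case 2): inequality (1) for two light elements.* Fix $T$. Fact (T3) covers (C3), and it covers (C2) when $|T|\le4$. So let $|T|=5$ and put $Z=L\setminus\bigcup_{h\in T}R(h)$. For $|S|\le6$,

$$W(T\cup S)=u(5,|S|)-10(6-|S|)+10\psi_Z(S).$$

This proves (1) when the base set $X$ has at most four light elements. There are three other possibilities.

- If $X$ has five, the only negative correction is $-10$ on $X$, when $X$ is light-led. Then $X+e+e'$ is also light-led and receives $+10$.
- If $X$ has six, each of $X+e$ and $X+e'$ receives at most $+10$. If either does, then $X+e+e'$ is not heavy-led and receives $+20$.
- If $X$ has seven or more, (T3) applies or no corrected type occurs.

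*(Case 3): inequality (1) for one element of each class.* At a base set of type $(i,j)$, the slack in $u$ is $\sigma(i,j)+u(i+1,j+1)$. By (T4), it is at least 400 whenever a corrected type occurs.

*(Case 4): inequality (2).* By (T1) and (T5), only the following types of $X$ remain.

- At $(5,0)$, either $X+\ell^\star$ is light-led, or (C3) applies to $X+h^\star$. In both cases the right side decreases by 50, as required.
- At $(6,0)$, no correction applies, because $h^\star\notin X$.
- At $(0,7)$ and $(0..5,8)$, the set $X+h^\star$ is heavy-led and $X+\ell^\star$ has an uncorrected type. The right side is unchanged, and the left side can only increase. □

*Proof of Theorem 2.1.* Count the output as a final query. Call a query *small* if it has at most 8 heavy and at most 11 light elements. For the functions constructed above, all other queries have value $u(0,0)$.

*Part 1.* Let $d=\lceil\sqrt m\rceil$ and start with empty lists. On a small query $T\cup S$, go through the pairs $(h,\ell)\in T\times S$ and insert $\ell$ into $R(h)$ whenever $|R(h)|<d$. Then answer $u(0,0)-W(T\cup S)$, using only (C1) and (C2). Answer $u(0,0)$ to all other queries. Once $h$ and $\ell$ have appeared in a small query together, the truth of $\ell\in R(h)$ never changes.

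After $Q$ queries, we seek a pair $(h^\star,\ell^\star)$ such that:

- (i) $|R(h^\star)|<d$;
- (ii) no small query contains both $h^\star$ and $\ell^\star$;
- (iii) no small query contains both $h^\star$ and another heavy element $h$ with $\ell^\star\in R(h)$.

A small query contains at most 88 heavy–light pairs and 56 ordered pairs of distinct heavy elements. The three conditions therefore exclude at most $88Qm/d$, $88Q$ and $56Qd$ pairs, respectively. The total is at most $288Q\sqrt m$. If $Q<m^{3/2}/288$, some pair survives.

Fix that pair, enlarge $R(h^\star)$ to $L$, and let $f$ be given by Lemmas 2.2 and 2.3. By (i), every light element that shared a small query with $h^\star$ was already in its list, so the enlargement changes no answer. By (ii) and (iii), neither the hidden pair nor (C3) changes an answer. Thus $f$ agrees with the whole transcript.

The optimum has value $u(0,0)$. The output is a feasible set other than the hidden pair. Since $u(1,1)=u(0,2)$, its ratio is at most $1-u(1,1)/u(0,0)=\alpha_0$.

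*Part 2.* Add 50 to $u(i,0)$ for $0\le i\le5$, and make no other corrections. The new array has $D_H,D_L,\sigma\ge0$ everywhere, so Lemma 2.2 applies to every pair. Choose the pair uniformly at random.

Fix the algorithm's random bits and run it on the count function with no hidden pair. With probability at least $1-88Q/m^2$, none of its first $Q$ queries is a small query containing the chosen pair. In that event, the real run is identical and has ratio at most $1-24217380/82031702=\alpha_1$. The expected ratio is therefore at most $\alpha_1+88Q/m^2$. □

### 2.2 Paired Hedge

Both algorithms rely on the following consequence of monotonicity and submodularity, valid for every set $X$:

$$f(\{h,\ell\})\le f(X+h)+f(X+\ell)-f(X).\tag{3}$$

We average (3) over sets of different types, with the weights below.

- For $i=0,\ldots,5$, let $w(i,0)$ be $107908.5,\ 19338.5,\ 3733,\ 1193,\ 862,\ 443$. For $i=6,\ldots,10$, let $w(i,0)=196$.
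- For $j=1,\ldots,13$, let $w(0,j)$ be $107908.5,\ 4983,\ 4983,\ 2460,\ 1084,\ 317,\ 317,\ 317,\ 217,\ 182,\ 182,\ 182,\ 7$.
- Let $w(1,8)=13$, and let all other weights be zero.

The weights sum to $257610.5$. Put $\lambda=w/257610.5$ and $\theta=304387/365519$.

**Lemma 2.4.** *If $g:\{0,\ldots,11\}\times\{0,\ldots,14\}\to\mathbb R_{\ge0}$ is non-decreasing and concave in each coordinate, then*

$$\beta\sum_{i,j}\lambda(i,j)\big(g(i+1,j)+g(i,j+1)-g(i,j)\big)\le\theta g(1,1)+(1-\theta)g(0,2).$$

*Proof.* Write $[i,j]=-g(i,j)$. We claim the following 24 inequalities:

$$\begin{aligned}
177140[1,1]&\le88570[1,0]+88570[1,2]\\
83587[1,2]&\le41793.5[0,2]+41793.5[2,2]\\
41793.5[2,2]&\le15605.5[2,0]+3733[2,1]+9966[2,3]+12489[2,4]\\
9966[2,3]&\le4983[1,3]+4983[3,3]\\
12489[2,4]&\le2523[0,4]+2460[1,4]+7506[3,4]\\
4983[3,3]+7506[3,4]&\le2540[3,0]+1193[3,1]+8756[3,5]\\
8756[3,5]&\le1376[0,5]+1084[1,5]+6296[4,5]\\
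6296[4,5]&\le331[4,0]+862[4,1]+5103[4,6]\\
5103[4,6]&\le767[0,6]+317[1,6]+4019[5,6]\\
4019[5,6]&\le419[5,0]+443[5,1]+1585[5,7]+1572[5,8]\\
1585[5,7]&\le317[1,7]+1268[6,7]\\
1572[5,8]&\le304[1,8]+13[2,8]+1255[6,8]\\
1268[6,7]+1255[6,8]&\le247[6,0]+196[6,1]+2080[6,9]\\
2080[6,9]&\le100[0,9]+230[1,9]+1750[7,9]\\
1750[7,9]&\le196[7,1]+1554[7,10]\\
1554[7,10]&\le35[0,10]+182[1,10]+1337[8,10]\\
1337[8,10]&\le196[8,1]+1141[8,11]\\
1141[8,11]&\le182[1,11]+959[9,11]\\
959[9,11]&\le196[9,1]+763[9,12]\\
763[9,12]&\le182[1,12]+581[10,12]\\
581[10,12]&\le196[10,1]+385[10,13]\\
385[10,13]&\le175[0,13]+7[1,13]+203[11,13]\\
203[11,13]&\le196[11,0]+7[11,14]\\
7[11,14]&\le7[0,14].
\end{aligned}$$

In each line one coordinate is fixed, so the terms belong to a convex non-increasing sequence. The two sides have equal total weight. The left side uses one position or two adjacent positions, and its weighted mean position is at least that of the right side. Choose a non-increasing affine minorant of the sequence that agrees with it at the left positions. The inequality holds for this minorant, and hence for the sequence.

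Adding all the lines and cancelling terms gives

$$304387[1,1]+61132[0,2]-107908.5[0,0]\le\sum_{i,j}w(i,j)\big([i+1,j]+[i,j+1]-[i,j]\big).$$

The lemma follows from $g(0,0)\ge0$ and $\beta=257610.5/365519$. □

To handle arbitrary costs, sort $L$ by cost. The feasible partners of a heavy element form a prefix, which splits into $O(\log n)$ dyadic intervals. For each interval $L'$ that occurs, let $H'$ consist of the heavy elements that use it. The *rectangles* $H'\times L'$ partition the feasible heavy–light pairs, and $\sum(|H'|+|L'|)=O(n\log n)$.

**Remark.** Rectangles already give a simple deterministic counterexample to the barrier at $1/2$ for $b<3$. In each rectangle, pair the light element $\ell$ of largest value with every element of $H'\cup L'$. Suppose the optimum is a pair in this rectangle, and let $A$ be the best value found. Then $f(OPT)\le2A-f(\{\ell\})$ by (3), and $f(OPT)\le A+f(\{\ell\})$ by submodularity. Hence $A\ge\frac23f(OPT)$. Step 1 below handles all other optima.

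**Algorithm 1: Paired Hedge.** Input: $\varepsilon\in(0,1)$.

1. Query all singletons, and run two greedy steps on $L$. Let $F$ be the largest singleton value. If $F=0$, return $\emptyset$.
2. For each rectangle $H'\times L'$, start with uniform distributions $p$ on $H'$ and $q$ on $L'$. Repeat the following $\tau=\lceil4\varepsilon^{-2}\ln n\rceil$ times:
   - Draw $h_1,\ldots,h_{11}\sim p$ and $\ell_1,\ldots,\ell_{14}\sim q$ independently. Put $X_{ij}=\{h_1,\ldots,h_i,\ell_1,\ldots,\ell_j\}$.
   - Query $\{h_1,\ell_1\}$ and $\{\ell_1,\ell_2\}$.
   - For each $e\in H'\cup L'$, compute $s(e)=\sum_{i,j}\lambda(i,j)f(e\mid X_{ij})$.
   - Multiply the probability of each $e$ by $\exp(\varepsilon s(e)/F)$, and renormalize $p$ and $q$.
3. Return the best feasible set queried.

**Theorem 2.5.** *On every instance with $b<3$, Paired Hedge has expected ratio at least $\beta-\varepsilon$ and makes $O(\varepsilon^{-2}n\log^2n)$ queries.*

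*Proof.* A round costs $O(|H'|+|L'|)$ queries, which gives the query bound. If the optimum is a singleton or a light pair, Step 1 achieves at least $3/4>\beta$. Otherwise, consider the rectangle containing $OPT=\{h^\star,\ell^\star\}$.

For any sequence of gains in $[0,1]$ on at most $n$ choices, exponential weights with rate $\varepsilon$ has regret at most $(\ln n)/\varepsilon+\varepsilon\tau/8$ over $\tau$ rounds [2, Theorem 2.2]. Here $0\le s(e)\le F\le f(OPT)$. Thus, averaged over rounds, $s(h^\star)+s(\ell^\star)$ exceeds $\langle p,s\rangle+\langle q,s\rangle$ by at most $\varepsilon f(OPT)$. By (3), the average over rounds of

$$B=\sum_{i,j}\lambda(i,j)f(X_{ij})+\langle p,s\rangle+\langle q,s\rangle$$

is at least $(1-\varepsilon)f(OPT)$.

Condition on the history before a round, and put $g(i,j)=\mathbb E f(X_{ij})$. An increment of $g$ is the expected marginal gain of a fresh sample. Hence $g$ is non-decreasing and concave in each coordinate, and

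$$\mathbb E B=\sum_{i,j}\lambda(i,j)\big(g(i+1,j)+g(i,j+1)-g(i,j)\big).$$

By Lemma 2.4, $\beta\,\mathbb E B$ is at most the expected value of the better of the feasible sets $\{h_1,\ell_1\}$ and $\{\ell_1,\ell_2\}$. Averaging over histories and rounds completes the proof. □

### 2.3 Block Elimination

We next show that the exponent $3/2$ in Theorem 2.1 cannot be raised to 2. Let $A$ be the best feasible value found so far. We *close* a feasible heavy–light pair once we have certified that its value is at most $A/\beta$. The other feasible heavy–light pairs are *open*.

A *configuration* consists of $h_1,\ldots,h_{11}\in H$ and $\ell_1,\ldots,\ell_{14}\in L$, with repetitions allowed. A *pattern* consists of index sets $I\subseteq\{1,\ldots,11\}$ and $J\subseteq\{1,\ldots,14\}$ with $w(|I|,|J|)>0$, a heavy index $a\notin I$, and a light index $k\notin J$. Its base is $X=\{h_i:i\in I\}\cup\{\ell_j:j\in J\}$.

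**Lemma 2.6.** *Suppose that all heavy–light pairs in a configuration are feasible and that all its subsets have been queried. Then some pattern satisfies*

$$f(X+h_a)+f(X+\ell_k)-f(X)\le A/\beta.\tag{4}$$

*Proof.* Let $g(i,j)$ be the average value of $f$ over all choices of $i$ heavy and $j$ light indices. Monotonicity and submodularity give the hypotheses of Lemma 2.4. Since $g(1,1),g(0,2)\le A$, a weighted average of the left sides of (4) is at most $A/\beta$. □

Let $d$ be the largest power of two not exceeding $n^{1/2000}$. We may assume that $d$ is sufficiently large. Put

$$\eta=d^{-1/2},\qquad N=d^{11},\qquad M=N^{15},\qquad K=MN.$$

**Lemma 2.7.** *There is an absolute constant $C$ with the following property. Let $H_0\subseteq H$ and $L_0\subseteq L$ have sizes $K$ and $N$. Suppose that $f$ is known on all subsets of $H_0$ of size at most 11 and all subsets of $L_0$ of size at most 14. If the density of open pairs in $H_0\times L_0$ is $\rho\ge(C\eta)^{1/154}$, then a deterministic procedure closes some number $z>0$ of them with $O(z/\sqrt d)$ queries.*

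*Proof.* Let $G$ be the initial graph of open pairs in $H_0\times L_0$, with neighborhoods denoted by $\Gamma(\cdot)$. For a set $E$, write

$$E_{X,e}=\{e'\in E:f(X+e')\le f(X+e)\}.$$

We will use a simple rank bound: for any $s>0$, fewer than $s$ elements $e\in E$ satisfy $|E_{X,e}|<s$.

*Preparation.* Identify $L_0$ with the field of order $N$, and fix a subset $D$ of size $d$. Let $\mathcal P$ be the set of $M$ polynomials of degree at most 14. Let $\mathcal F$ consist of the following subsets of $H_0$, where $\ell$ ranges over $L_0$:

- the common neighborhood of any sequence of 14 elements of $L_0$;
- $\{h\in\Gamma(\ell):|\Gamma(\ell)_{X,h}|<\eta K\}$, for $X\subseteq H_0$ with $|X|\le10$;
- $\{h\in\Gamma(\ell):|\Gamma(h)_{X,\ell}|<\eta N\}$, for $X\subseteq L_0$ with $|X|\le13$;
- $\{h\in\Gamma(\ell):|\Gamma(h)\cap\Lambda|<\eta d\}$, for $\Lambda\subseteq L_0$ with $|\Lambda|\le d$.

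These $N^{O(d)}$ sets are known without further queries.

Prescribing values at 14 distinct points of $D$ leaves exactly $N$ polynomials. Choose an injection $\phi:\mathcal P\to H_0$ such that, for every prescription and every $E\in\mathcal F$, the fraction of these polynomials mapped into $E$ is within $\eta$ of $|E|/K$. By Hoeffding's inequality for sampling without replacement [8], a random injection fails any one requirement with probability at most $2e^{-2\eta^2N}=2e^{-2d^{10}}$. There are $N^{O(d)}$ requirements, so $\phi$ exists and can be found by exhaustive search.

For each $P\in\mathcal P$, query $S+\phi(P)$ for all $S\subseteq P(D)$ with $|S|\le9$. This costs $O(Md^9)$ queries.

*Configurations and yields.* Consider the following distribution. Draw distinct $t_1,\ldots,t_{14}\in D$ uniformly, and draw $\ell_1,\ldots,\ell_{14}\in L_0$ independently and uniformly. Draw $P_1,\ldots,P_{11}$ independently and uniformly from the polynomials taking value $\ell_j$ at each $t_j$. Put $h_a=\phi(P_a)$. Each $P_a$ is uniform on $\mathcal P$ and independent of $(t_1,\ldots,t_{14})$.

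Call the configuration *complete* if all its heavy–light pairs lie in $G$. If the $h_a$ were independent and uniform on $H_0$, two applications of Jensen's inequality would give completeness probability at least $\rho^{11\cdot14}$. By the choice of $\phi$, the actual probability is at least $\rho^{154}-11\eta$.

Assign to each pattern a *yield* $Y$ and a *scale* $s$:

| Pattern | Yield $Y$ | Scale $s$ |
|---|---|---|
| $J=\emptyset$ | $\Gamma(\ell_k)_{X,h_a}\times\{\ell_k\}$ | $K$ |
| $I=\emptyset$, $J\ne\emptyset$ | $\{h_a\}\times\Gamma(h_a)_{X,\ell_k}$ | $N$ |
| $I=\{a'\}$, $J$ of size 8 | $\{h_a\}\times(\Gamma(h_a)\cap P_{a'}(D))_{X,\ell_k}$ | $d$ |

Every yield is computable from known values. If the pattern satisfies (4), then (3) closes every pair in its yield.

*Yields are usually large.* For a fixed pattern, we claim that

$$\Pr\big[(h_a,\ell_k)\in G\text{ and }|Y|<\eta s\big]=O(\eta).\tag{5}$$

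Condition on all choices except $P_a$. The event then says that $h_a$ belongs to a member of $\mathcal F$. At an additive error of $\eta$, we may therefore replace $h_a$ by an independent uniform element of $H_0$.

For the first two kinds of pattern, apply the rank bound to $h_a$ and $\ell_k$, respectively. For the third, condition on $h_a$, $P_{a'}$ and $(t_j)_{j\in J}$, which fixes $X$. The rank bound leaves fewer than $\eta d$ bad values of $\ell_k=P_{a'}(t_k)$. Unless $P_{a'}$ is constant, each value has at most 14 preimages. The probability is thus at most $14\eta d/(d-8)+N^{-14}$. This proves (5).

*Yields are usually new.* Let $\Sigma$ be the set of pairs closed so far by this procedure, and suppose that $|\Sigma|<\eta^2MN$. We claim that

$$\Pr\big[|Y\cap\Sigma|>\eta s/2\big]=O(\eta).\tag{6}$$

For the first kind, $|\Sigma|<\eta^2K\le\eta K/2$. For the second, $h_a$ is uniform on $M$ elements, so $\mathbb E|Y\cap\Sigma|\le|\Sigma|/M<\eta^2N$.

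For the third, condition on the $t_j$ and $\ell_j$. At every other point $t\in D$, the value $P_{a'}(t)$ is uniform and independent of $P_a$. Removing the conditioning gives

$$\mathbb E|Y\cap\Sigma|\le14+\frac{d|\Sigma|}{MN}<15=15\eta^2d.$$

Markov's inequality now gives (6).

*The procedure.* There are constantly many patterns. For large enough $C$, (5) and (6) show that some complete configuration has at least $\eta d/2=\sqrt d/2$ pairs outside $\Sigma$ in every yield. Find one using the known values, and query its at most $2^{25}$ subsets. Lemma 2.6 then closes one of its yields.

Repeat until $z=|\Sigma|\ge\eta^2MN=Md^{10}$. The total number of queries is $O(Md^9+z/\sqrt d)=O(z/\sqrt d)$. □

**Algorithm 2: Block Elimination.**

1. Query all singletons, and run two greedy steps on $L$.
2. Split $H$ into blocks of size $K$ and $L$ into blocks of size $N$, leaving fewer than $K$ and $N$ elements over. Within each block, query the subsets required by Lemma 2.7.
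3. For each heavy block and each light block, apply Lemma 2.7 while its density condition holds.
4. Query all remaining open pairs, and return the best feasible set queried.

**Theorem 2.8.** *On every instance with $b<3$, Block Elimination deterministically achieves ratio $\beta$ with $O(n^{2-\delta})$ queries, where $\delta=10^{-6}$.*

*Proof.* Step 1 handles singleton and light-pair optima. Every feasible heavy–light pair is either closed or queried, so the final value is at least $\beta f(OPT)$.

Since $K=d^{176}$, Step 2 costs $O(nK^{10}+nN^{13})=O(n^{1.88})$ queries. Each pair is closed at most once, so Step 3 costs $O(n^2/\sqrt d)$. Step 4 costs $O(nK+n^2\eta^{1/154})=O(n^{2-1/616000})$. □

Combining Theorems 2.1, 2.5 and 2.8 gives the separation.

**Theorem 2.9.** *Fix $2<b<3$, a cost ratio $r$ with $\lfloor b/r\rfloor=1$, and $\alpha\in(\alpha_0,\beta)$. For finding an $\alpha$-approximate solution:*

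1. *The deterministic query complexity is $\Omega(n^{3/2})$ and $O(n^{2-\delta})$.*
2. *The randomized query complexity is $O(n\log^2n)$, whether the ratio is required in expectation or with probability at least $2/3$.*

*Proof.* Only the probability guarantee remains to be shown. Run Paired Hedge with $\varepsilon=(\beta-\alpha)/2$. Its ratio is at most 1 and has expectation at least $\alpha+\varepsilon$. It therefore reaches $\alpha$ with probability at least $\varepsilon$. Take the best of $O(1/\varepsilon)$ independent runs. □

## 3 Conclusion

For $2<b<3$ and $\lfloor b/r\rfloor=1$, the supremum of the ratios attainable with subquadratically many queries lies in $[\beta,\alpha_1]$, with or without randomness. Deterministic algorithms with $o(n^{3/2})$ queries stay a fixed distance below it, while randomized nearly linear algorithms approach $\beta$.

The gap we prove is far too small to matter in applications, so its significance is as an obstruction to derandomization. We have not determined the exact deterministic exponent on $(\alpha_0,\beta)$. It also remains open whether larger budgets permit a substantially wider interval of separation.
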